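# Deploying the Kernel: Randomized Doses in Distributionally Robust Policy Evaluation and Learning for Continuous Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for continuous treatments spread a policy's dose over a small window, and this spread is regarded as a bias that should vanish. We ask what happens if the spread is actually administered, when policies are judged by their worst case over a Kullback–Leibler ball of radius $\eta$. The robust value of a randomized dose is not identified, so we work with its sharp lower bound. We show that this bound can exceed the value of every deterministic policy, even though the usual kernel criterion never reports such a gain. For small $\eta$ and a strongly concave mean response, the gain is zero if the outcome density is bounded below. For discrete outcomes it is asymptotically an explicit multiple of $\eta$, and the optimal policy is asymptotically a box kernel with bandwidth of order $\sqrt\eta$. Robustness can also make learning easier. In an efficacy–toxicity model with smoothness $s>2$ and $d$ covariates, the minimax regret has exact order $\eta^{-1/2}N^{-2(s-1)/(2s+d+1)}$ over a wide range of radii. This rate needs no margin condition, decreases with $\eta$, and at a fixed radius is polynomially faster than any rate attainable without robustness.

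## 1 Introduction

Drug doses, prices and credit limits are continuous decisions. Rules for choosing them are often learned in one population and used in another. Leung, Huang, Li and Wu (2025) address this situation by maximizing the worst-case mean outcome over a Kullback–Leibler (KL) ball. No recorded dose equals the recommendation $\pi(X)$, so they weight the observations by a kernel $K_h(\pi(X)-A)$. This produces a smoothed criterion $Q^h_{\mathrm{DRO}}(\pi)$, and they let $h\to0$.

Without robustness, the smoothed criterion is the value of a real policy: administer $\pi(X)+hT$ with $T\sim K$. That policy cannot beat the best deterministic one, because the mean outcome is linear in the law of the dose. With robustness this interpretation fails. The criterion $Q^h_{\mathrm{DRO}}$ lets the adversary reweight $T$, whereas a change of population cannot affect the decision maker's random numbers. This leads to our question. *What is the kernel worth when it is deployed, and should its bandwidth be zero even with unlimited data?*

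The answer depends on how one person's outcomes at different doses are related, which the data do not reveal. We therefore count only gains that hold under every such dependence. We make three contributions.

1. We compute the guaranteed effect of a small bandwidth (Theorem 1). Besides the familiar $h^2$ bias there is a nonnegative term, whose coefficient is infinite when the dose moves probability across a gap in the outcome distribution. In that case every sufficiently small bandwidth is a strict improvement.
2. We solve the problem over all randomized policies for small radii (Theorem 2). For discrete outcomes, a box kernel is the unique asymptotic optimum. With three outcome values, it improves on the nonrobust policy by $4/3$ times as much as the best deterministic policy does, to leading order.
3. In an efficacy–toxicity model, we give a closed form for the optimal policy and matching upper and lower bounds on the regret, in both $N$ and $\eta$ (Proposition 1 and Theorem 3).

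### 1.1 Literature Review

Kallus and Zhou (2018) developed kernel-weighted policy learning for continuous treatments, and Ai, Fang and Xie (2024) sharpened its guarantees. Krishnamurthy et al. (2020) use smoothed policies as a benchmark for nonrobust bandits. For finitely many treatments, Si et al. (2023) place a KL ball around the joint law of covariates and potential outcomes and obtain $N^{-1/2}$ regret. Kallus et al. (2022) add double robustness, and Leung et al. (2026) allow infinite-dimensional policy classes. The bounds of Si et al. and Leung et al. (2025) concern deterministic policies and do not depend on the radius. Faster rates are known under a margin condition for robust binary treatment choice (Mandal, 2026). They are also known for parametric randomized rules when a penalty on the rule is added to the objective (Fang, Ridder and Xie, 2026). We use neither device.

The idea that randomization hedges ambiguity goes back to Raiffa (1961). It appears in robust pricing (Bergemann and Schlag, 2008), treatment choice (Manski, 2009) and distributionally robust optimization (Delage, Kuhn and Wiesemann, 2019). Our Lemma 1 applies the classical extremality of comonotone sums (Meilijson and Nádas, 1979). Adjaho and Christensen (2022) use extremal couplings in a related way for Wasserstein-robust welfare. Small-radius expansions for a fixed payoff are given by Lam (2016). We know of no earlier result on the guaranteed value of a deployed kernel, its optimal shape, or the resulting learning rate.

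## 2 Background

### 2.1 Notations and Assumptions

Treatments and outcomes are rescaled to $[0,1]$. A unit consists of covariates $X$ and jointly measurable potential outcomes $(Y(a))_{a\in[0,1]}$ on a standard Borel space. Its law is $\mathbb P_0$. We observe $N$ independent copies of $(X,A,Y)$. Let $F(y|a,x)$ be the conditional distribution function of $Y$, with quantile function $q(u|a,x)$ and mean $m(a,x)$. Throughout, $U$ is uniform on $(0,1)$ and independent of $(X,A)$.

**Assumption 1 (Causal conditions).** We have $Y=Y(A)$ and $Y(\cdot)\perp A\mid X$. The treatment density $f_0(a|x)$ is known and at least $\epsilon>0$. We take $F(\cdot|a,x)$ to be the law of $Y(a)$ given $X=x$ for every $(a,x)$.

**Assumption 2 (Smoothness).** The first three derivatives of $a\mapsto F(y|a,x)$ are bounded by $L$, uniformly in $(y,a,x)$.

Assumption 2 holds when the outcome has a density with three bounded derivatives in $a$, and it also allows discrete outcomes. From Section 4.2 onward, the learning results use a Hölder condition in its place. We single out two types of outcome, which correspond to the two cases treated by Si et al. (2023). Here $c>0$ is a constant.

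- **(P)** The law $F(\cdot|a,x)$ has a density that is at least $c$ on $[0,1]$, and $F$ is $C^1$ in $(y,a)$.
- **(D)** The outcome takes values $y_0<\dots<y_n$, with $n\ge1$, each with conditional probability at least $c$.

### 2.2 Problem Setup

For a bounded payoff $Z$, KL duality (Hu and Hong, 2013) gives

$$
\rho_\eta(Z):=\inf_{\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\eta}\mathbb E_{\mathbb P}Z
=\sup_{\theta>0}\Big\{-\frac1\theta\log\mathbb E e^{-\theta Z}-\frac\eta\theta\Big\}. \tag{1}
$$

In particular, $\rho_\eta(Z)$ depends only on the law of $Z$. Our $\theta$ is $1/\alpha$ in the notation of Leung et al. (2025).

Let $\mathrm{Var}_t$ denote variance under the tilted law with density proportional to $e^{-tZ}$. This law has divergence $\mathsf D(t)=\int_0^t u\,\mathrm{Var}_u(Z)\,du$, and the expression in braces has derivative $(\eta-\mathsf D(\theta))/\theta^2$. Suppose that

$$
0<\eta<-\log\mathbb P_0(Z=\operatorname{ess\,inf}Z). \tag{2}
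$$

Then the supremum in (1) is attained at the unique root of $\mathsf D(\theta)=\eta$, and the corresponding tilted law attains the infimum.

A randomized policy is a conditional law $\mu(da|x)$. The population shifts, and the doses are then drawn from $\mu$. Its robust value is therefore

$$
Q_{\mathrm{DRO}}(\mu)=\rho_\eta\Big(\int Y(a)\,\mu(da|X)\Big).
$$

For a deterministic policy $\pi$, this is the criterion $\rho_\eta(Y(\pi(X)))$ of Leung et al.

Let $K$ be a symmetric density on $[-1,1]$ with variance $\kappa_2$, and let $T\sim K$ be independent of everything else. For $\pi$ bounded away from $0$ and $1$ and small $h$, write $\pi_h$ for the policy that administers $\pi(X)+hT$. The smoothed criterion of Leung et al. is

$$
Q^h_{\mathrm{DRO}}(\pi)=\sup_{\theta>0}\Big\{-\frac1\theta\log\mathbb E\frac{K_h(\pi(X)-A)e^{-\theta Y}}{f_0(A|X)}-\frac\eta\theta\Big\}
=\rho_\eta\big(Y(\pi(X)+hT)\big).
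$$

## 3 Distributionally Robust Policy Evaluation

### 3.1 The Identification of $Q_{\mathrm{DRO}}(\mu)$

The smoothed criterion averages distribution functions over the dose. The sharp guarantee averages quantile functions instead. Define the *certified value*

$$
\underline Q(\mu)=\rho_\eta\big(Z_\mu(U,X)\big),\qquad Z_\mu(u,x)=\int q(u|a,x)\,\mu(da|x).
$$

**Lemma 1.** *Under Assumption 1, $Q_{\mathrm{DRO}}(\mu)\ge\underline Q(\mu)$ for every $\mu$, with equality for deterministic policies. Some law $\mathbb P_0$ consistent with the observed distribution gives equality for all $\mu$ simultaneously. Moreover, $\underline Q(\pi_h)\ge Q^h_{\mathrm{DRO}}(\pi)$.*

We compare the optimal values over all measurable randomized and deterministic policies:

$$
V(\eta)=\sup_\mu\underline Q(\mu),\qquad V^{\det}(\eta)=\sup_\pi Q_{\mathrm{DRO}}(\pi).
$$

By (1), $Q^h_{\mathrm{DRO}}(\pi)\le\sup_{|t|\le1}Q_{\mathrm{DRO}}(\pi+ht)\le V^{\det}(\eta)$. Thus the smoothed criterion cannot reveal a gap between $V$ and $V^{\det}$.

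### 3.2 The Small-Bandwidth Property of $\underline Q(\pi_h)$

Suppose that $Y(\pi(X))$ satisfies (2), and let $\theta$ be its dual maximizer. Put $g_\theta(a,x)=\mathbb E[e^{-\theta Y}|A=a,X=x]$ and $J(y,x)=\partial_aF(y|\pi(x),x)$. Let $f(y,x)$ be the density of the absolutely continuous part of $F(\cdot|\pi(x),x)$. Define

$$
W_\pi=\mathbb E\,g_\theta(\pi(X),X),\qquad
B_\pi=\frac{\kappa_2}2\,\mathbb E\,\partial_a^2g_\theta(\pi(X),X),\qquad
I_\pi=\mathbb E\int_0^1e^{-\theta y}\frac{J(y,X)^2}{f(y,X)}\,dy,
$$

with the conventions $0/0=0$ and $z/0=\infty$ for $z>0$. The constant $B_\pi$ is the kernel bias in Leung et al. (2025, Theorem 1). The quantity $I_\pi$ is a weighted version of the squared Wasserstein speed at which the dose moves the outcome law.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\liminf_{h\to0}\frac{\underline Q(\pi_h)-Q_{\mathrm{DRO}}(\pi)}{h^2}\ \ge\ \frac{\kappa_2\theta I_\pi}{2W_\pi}-\frac{B_\pi}{\theta W_\pi}. \tag{3}
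$$

*Under (P), the limit exists and equals the right side.*

If $I_\pi=\infty$, every sufficiently small bandwidth strictly improves on $\pi$, whatever the dependence among potential outcomes. This applies even when $\pi$ is the best deterministic policy.

For discrete outcomes, $I_\pi=\infty$ unless $J=0$ almost everywhere. For continuous outcomes, it suffices that the dose moves probability across an interval on which the density vanishes, for a set of covariates of positive probability.

## 4 Distributionally Robust Policy Learning

### 4.1 The Optimal Kernel and Bandwidth

**Assumption 3 (Concave mean response).** We have $\partial_a^2m\le-c$, and the maximizer $a_0(x)$ of $m(\cdot,x)$ lies in $[c,1-c]$.

Among our theorems, only Theorem 2 uses this assumption. The policy $a_0$ is the nonrobust optimum. Put

$$
\sigma^2=\mathrm{Var}\,Y(a_0(X)),\qquad \theta_\eta=\frac{\sqrt{2\eta}}\sigma .
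$$

Under (D), define the following functions of $x$, with all derivatives taken at $a=a_0(x)$:

$$
k=-\partial_a^2m,\qquad \Xi=\partial_a\mathbb E[Y^2|a,x],\qquad
\Gamma=\sum_{j=1}^n(y_j-y_{j-1})^2\,\big|\partial_aF(y_{j-1}|a,x)\big| .
$$

Let $\nu_x$ be the uniform law on $\big[\frac{-\Xi-\Gamma}{2k},\frac{-\Xi+\Gamma}{2k}\big]$, read as a point mass if $\Gamma=0$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) Under (P), there is $\eta_0>0$ such that $V(\eta)=V^{\det}(\eta)$ for all $\eta\le\eta_0$.*

*(b) Under (D), as $\eta\to0$,*

$$
V^{\det}(\eta)-Q_{\mathrm{DRO}}(a_0)=\frac{\eta}{4\sigma^2}\,\mathbb E\frac{\Xi^2}{k}+o(\eta),\qquad
V(\eta)-V^{\det}(\eta)=\frac{\eta}{12\sigma^2}\,\mathbb E\frac{\Gamma^2}{k}+o(\eta).
$$

*The policy that administers $a_0(x)+\theta_\eta\zeta$ with $\zeta\sim\nu_x$ has certified value $V(\eta)-o(\eta)$. Conversely, for any policies with certified value $V(\eta)-o(\eta)$, the conditional law of $(\text{dose}-a_0(X))/\theta_\eta$ converges to $\nu_X$ in the 1-Wasserstein distance, in probability over $X$.*

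So the asymptotically optimal kernel is a box, and its bandwidth is

$$
h^*(x)=\sqrt{\frac\eta2}\;\frac{\Gamma(x)}{\sigma k(x)} .
$$

This bandwidth is set by the radius and does not shrink with the sample size.

Suppose there are three outcome values, and let $j_1=(y_1-y_0)\,\partial_aF(y_0|a_0(x),x)$. The condition $\partial_am=0$ gives $\Xi=(y_2-y_0)j_1$ and $\Gamma=(y_2-y_0)|j_1|$. Hence $\Gamma=|\Xi|$, which yields the factor $4/3$ stated in the introduction.

### 4.2 The Estimation of $\mu^*_{\mathrm{DRO}}$

We now consider an outcome with three levels: harm ($Y=0$), no response ($Y=v$, with $0<v<1$) and cure ($Y=1$). Such outcomes are standard in dose finding (Thall and Russell, 1998). We assume that a higher dose makes both harm and cure more likely.

Let $X$ have density $f_X$ on $[0,1]^d$, with $d\ge0$, and put $p_y(a,x)=f_X(x)\,\mathbb P(Y=y|a,x)$. Fix $s>2$. The class $\mathcal M$ consists of the models satisfying Assumption 1 in which:

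- $p_0,p_v,p_1$ have Hölder-$s$ norm at most $L$ on $[0,1]^{1+d}$, where the norm includes all lower-order derivatives;
- $p_0,\ p_1,\ \partial_ap_0$ and $\partial_ap_1$ are at least $c$;
- $\int p_0(1,x)\,dx\le1/2$.

The constants $c$ and $L$ are fixed, with $c$ sufficiently small and $L$ sufficiently large in terms of $(v,s,d)$. The mean response may be flat or have many maxima. Implicit constants for this model depend only on $(v,s,d,c,L,\epsilon)$.

Represent a policy by its survival function $S(a,x)=\mu((a,1]\,|\,x)$. Up to null sets, these functions form the closed convex set $\mathcal S\subset L^2([0,1]^{1+d})$ of $[0,1]$-valued functions that are nonincreasing in $a$.

Under the coupling $Y(a)=q(U|a,X)$, no unit is harmed at one dose and cured at another, because $p_0(a,x)+p_1(a',x)\le p_0(1,x)+p_1(1,x)\le f_X(x)$. The units therefore fall into five groups.

| Type of unit | Density $\lambda$ | Payoff $z_S$ |
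|---|---|---|
| always harmed | $p_0(0,x)$ | $0$ |
| harmed above dose $a$ | $\partial_ap_0(a,x)$ | $v-vS(a,x)$ |
| never responds | $p_v(1,x)$ | $v$ |
| cured above dose $a$ | $\partial_ap_1(a,x)$ | $v+(1-v)S(a,x)$ |
| always cured | $p_1(0,x)$ | $1$ |

Here $\lambda$ is a probability density on the disjoint union of three copies of $[0,1]^d$ and two copies of $[0,1]^{1+d}$. The certified value is $V_\lambda(S):=\rho_\eta(z_S)$, computed under $\lambda$.

Let $\Lambda$ be the set of probability densities on this space that are at most $L$, are at least $c$ outside the third row, and give the first two rows total mass at most $1/2$. It is closed and convex in $L^2$, and it contains the true $\lambda$.

**Proposition 1.** *For $\lambda\in\Lambda$ and $0<\eta\le1/2$, the function $V_\lambda$ has a unique maximizer $S_\lambda\in\mathcal S$. For a model in $\mathcal M$, suppose that the marginal benefit-to-risk ratio*

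$$
r(a,x)=\frac{(1-v)\,\partial_ap_1(a,x)}{v\,\partial_ap_0(a,x)}
$$

*is nonincreasing in $a$. Then*

$$
S_\lambda(a,x)=\min\Big\{1,\ \frac1\theta\big(\log r(a,x)\big)_+\Big\}, \tag{4}
$$

*where $\theta\asymp\sqrt\eta$ is the dual maximizer for $z_{S_\lambda}$.*

We write $\mu^*_{\mathrm{DRO}}$ for the policy with survival function $S_\lambda$. An interior nonrobust optimum solves $r=1$, whereas (4) spreads the dose over the region $1<r<e^\theta$. The following estimator does not require $r$ to be monotone.

> **Algorithm 1: Randomized distributionally robust policy learning**
>
> 1. Set $b=1/\lceil N^{1/(2s+d+1)}\rceil$ and partition $[0,1]^{1+d}$ into cubes of side $b$. Let $P_b(w,w')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$.
> 2. For $y\in\{0,v,1\}$, compute
> $$\hat p_y(w)=\frac1N\sum_{i=1}^N\frac{P_b\big(w,(A_i,X_i)\big)\mathbf 1\{Y_i=y\}}{f_0(A_i|X_i)} .$$
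> 3. Insert $\hat p_y$ in the table, differentiating within each cube. Let $\hat\lambda$ be the $L^2$ projection of the result onto $\Lambda$.
> 4. Maximize the concave function $V_{\hat\lambda}$ over $\mathcal S$, and return the corresponding policy $\hat\mu$.

### 4.3 The Statistical Property of $\hat\mu$

**Definition 1.** The certified regret of a policy is $R(\mu)=V(\eta)-\underline Q(\mu)$. The minimax regret is $\mathcal R_N(\eta)=\inf_{\tilde\mu}\sup_{\mathcal M}\mathbb E\,R(\tilde\mu)$, where the infimum is over all data-dependent randomized policies.

At $\eta=0$, this is the ordinary regret for the mean outcome.

**Theorem 3.** *For $0<\eta\le1/2$, Algorithm 1 satisfies*

$$
\sup_{\mathcal M}\mathbb E\,R(\hat\mu)\lesssim\eta^{-1/2}N^{-\frac{2(s-1)}{2s+d+1}} .
$$

*For all sufficiently large $N$, uniformly over $N^{-\frac{2(s-2)}{2s+d+1}}\le\eta\le\frac12$,*

$$
\mathcal R_N(\eta)\asymp\eta^{-1/2}N^{-\frac{2(s-1)}{2s+d+1}},
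\qquad\text{whereas}\qquad
\mathcal R_N(0)\gtrsim N^{-\frac s{2s+d+1}} .
$$

The two rates agree at the lower end of the range of $\eta$, and the robust rate improves from there as the radius grows. With three derivatives, no covariates and a fixed radius, the robust regret has order $N^{-4/7}$. No learner can do better than $N^{-3/7}$ on the nonrobust problem in the same model. The reason is that the adversary makes the objective strongly concave in $S$, with modulus $\sqrt\eta$.

Existing guarantees bound how far a learner falls short of the best deterministic policy. The policy $\hat\mu$ can overtake that benchmark.

**Corollary 4.** *For every model in $\mathcal M$ and $0<\eta\le1/2$, whatever the dependence among potential outcomes,*

$$
\mathbb E\,Q_{\mathrm{DRO}}(\hat\mu)-V^{\det}(\eta)\ \ge\ C^{-1}\sqrt\eta\iint\min(S_\lambda,1-S_\lambda)^2\,da\,dx-C\eta^{-1/2}N^{-\frac{2(s-1)}{2s+d+1}} .
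$$

The right side is positive for large $N$ whenever $\mu^*_{\mathrm{DRO}}$ is not deterministic. Under (4), this happens as soon as $r(0,x)>1>r(1,x)$ on a set of positive measure.

## 5 An Example

The following model can be solved by hand and provides a check on the constants. Take $d=0$, $v=1/2$ and

$$
p_0(a)=\tfrac18e^{a-1/2},\qquad p_1(a)=\tfrac14-\tfrac18e^{1/2-a}.
$$

The mean response $\frac58-\frac18\cosh(a-\frac12)$ is strongly concave, and $r(a)=e^{1-2a}$. For a fixed $\theta\in(0,1]$, minimizing the exponential moment gives the following policies.

| Policy class | Optimal dose | $\mathbb E\,e^{-\theta(Z_\mu-1/2)}$ |
|---|---|---|
| deterministic | $\frac12-\frac\theta4$ | $\frac34+\frac14e^{-\theta/2}+\frac12\sinh\frac\theta4$ |
| randomized | uniform on $[\frac12-\frac\theta2,\frac12]$ | $\frac34+\frac14e^{-\theta/2}+\frac\theta8$ |

Here the box kernel is exactly optimal. We have $\sigma^2=\Xi=\Gamma=\frac1{16}$ and $k=\frac18$. The two moments differ by $\theta^3/768+O(\theta^5)$, which agrees with the coefficient $\Gamma^2/(24k)$ in the proof of Theorem 2. The gains over the nonrobust dose are $\eta/8+o(\eta)$ and $\eta/6+o(\eta)$, respectively.

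## 6 Conclusion, Limitation and Future Work

**Conclusion.** Under KL robustness, a kernel can be part of the optimal decision. Its benefit can be certified from observational data, and for discrete outcomes it can be of the same order as the entire benefit of robust optimization. In the efficacy–toxicity model, the same effect gives a minimax regret that decreases with the radius.

**Future Work and Limitations.** Our results use one ambiguity set around the joint law of all potential outcomes. They do not apply to an adversary who selects a separate population for each realized dose. Optimality refers to the certified value, so a decision maker who knew the true dependence might do better. Theorem 3 is proved for three outcome levels and a known treatment density, and it does not determine the rate for $0<\eta<N^{-2(s-2)/(2s+d+1)}$. Rates for general outcome distributions remain open.

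## A Proofs

### A.1 Auxiliary Results

#### Auxiliary Result 1: The dual variable at small radii

**Proposition 2.** *Let $H$ be nonincreasing on $(0,\infty)$, with $H(\theta)=\bar m-\sigma^2\theta/2+\beta\theta^2+o(\theta^2)$ as $\theta\to0$ and $\sigma>0$. Then, as $\eta\to0$,*

$$
\sup_{\theta>0}\{H(\theta)-\eta/\theta\}=\bar m-\sigma\sqrt{2\eta}+\frac{2\beta\eta}{\sigma^2}+o(\eta).
$$

*Any $\theta=\theta(\eta)$ that attains the supremum within $O(\eta)$ satisfies $\theta/\theta_\eta\to1$.*

*Proof.* The choice $\theta=\theta_\eta$ gives the lower bound. If $\theta$ is within $O(\eta)$ of optimal, then $H(\theta)\to\bar m$, and monotonicity forces $\theta\to0$. Dividing the near-optimality inequality by $\sigma\sqrt{\eta/2}$ gives

$$
(1+o(1))\frac\theta{\theta_\eta}+\frac{\theta_\eta}\theta\le2+o(1),
$$

so $\theta/\theta_\eta\to1$. The upper bound now follows from $\sigma^2\theta/2+\eta/\theta\ge\sigma\sqrt{2\eta}$. ∎

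#### Auxiliary Result 2: The limiting problem

**Proposition 3.** *Let $k>0$ and $\Gamma\ge0$, and let $\zeta,\zeta'$ be independent with a common law $\nu$ of finite variance. The functional*

$$
\mathcal E(\nu)=\frac k2\mathbb E\zeta^2+\frac\Xi2\mathbb E\zeta-\frac\Gamma4\mathbb E|\zeta-\zeta'|
$$

*has minimum $-\frac{\Xi^2}{8k}-\frac{\Gamma^2}{24k}$, attained only by the uniform law on $\big[\frac{-\Xi-\Gamma}{2k},\frac{-\Xi+\Gamma}{2k}\big]$. Its minimum over point masses is $-\frac{\Xi^2}{8k}$.*

*Proof.* Let $\nu$ have mean $\bar\zeta$, standard deviation $\varsigma$ and quantile function $q_\nu$. The Cauchy–Schwarz inequality gives the classical bound on Gini's mean difference,

$$
\mathbb E|\zeta-\zeta'|=2\int_0^1(2u-1)\big(q_\nu(u)-\bar\zeta\big)du\le\frac{2\varsigma}{\sqrt3},
$$

with equality exactly when $q_\nu$ is affine. Therefore

$$
\mathcal E(\nu)\ge\frac k2\bar\zeta^2+\frac\Xi2\bar\zeta+\frac k2\varsigma^2-\frac{\Gamma\varsigma}{2\sqrt3}.
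$$

The right side is minimized only at $\bar\zeta=-\Xi/(2k)$ and $\varsigma=\Gamma/(2\sqrt3k)$. Point masses correspond to $\varsigma=0$. ∎

#### Auxiliary Result 3: Curvature and stability of $V_\lambda$

All norms below are $L^2$ norms.

**Proposition 4.** *The following hold uniformly over $\lambda,\lambda'\in\Lambda$, $S\in\mathcal S$ and $0<\eta\le1/2$.*

1. *The dual maximizer for $z_S$ exists and satisfies $\theta\asymp\sqrt\eta$.*
2. *$V_\lambda$ has a unique maximizer $S_\lambda$, and $V_\lambda(S_\lambda)-V_\lambda(S)\gtrsim\sqrt\eta\,\|S-S_\lambda\|^2$.*
3. *$V_\lambda(S_\lambda)-V_\lambda(S_{\lambda'})\lesssim\eta^{-1/2}\|\lambda-\lambda'\|^2$.*

*Proof of Claim 1.* Write $z=z_S$. The events $\{z=0\}$ and $\{z=1\}$ each have probability at least $c$, and $\{z\ge v\}$ has probability at least $1/2$. Since $\eta\le1/2<\log2$, condition (2) holds. By (1),

$$
0<\rho_*:=\sup_{t>0}\frac1t\Big\{-\log\frac{1+e^{-tv}}2-\frac12\Big\}\le V_\lambda(S)\le\frac{\log(1/c)}\theta .
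$$

Hence $\theta\le\bar\theta:=\log(1/c)/\rho_*$. For $t\le\bar\theta$, the tilted density is within constant factors of $\lambda$. The atoms at $0$ and $1$ then give $\mathrm{Var}_t(z)\asymp1$, so $\eta=\mathsf D(\theta)\asymp\theta^2$.

*Proof of Claim 2.* Take $S_0,S_1\in\mathcal S$. Put $S_\tau=(1-\tau)S_0+\tau S_1$, $z_\tau=z_{S_\tau}$ and $D=z_1-z_0$, so that $\|D\|\asymp\|S_1-S_0\|$. Let

$$
\phi(\theta,\tau)=-\theta^{-1}\big(\log\mathbb Ee^{-\theta z_\tau}+\eta\big).
$$

Use a star for moments under the worst-case law for $z_\tau$. At the maximizing $\theta$,

$$
\phi_\tau=\mathbb E^*D,\quad \phi_{\tau\tau}=-\theta\,\mathrm{Var}^*D,\quad
\phi_{\tau\theta}=-\mathrm{Cov}^*(D,z_\tau),\quad \phi_{\theta\theta}=-\theta^{-1}\mathrm{Var}^*z_\tau<0 .
$$

By the implicit function theorem, the maximizing $\theta$ is smooth in $\tau$, and

$$
\frac d{d\tau}V_\lambda(S_\tau)=\mathbb E^*D,\qquad
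\frac{d^2}{d\tau^2}V_\lambda(S_\tau)=\phi_{\tau\tau}-\frac{\phi_{\tau\theta}^2}{\phi_{\theta\theta}}
=-\theta\min_{\beta_0,\beta_1}\mathbb E^*(D-\beta_0-\beta_1z_\tau)^2. \tag{5}
$$

Call the minimum $e^2$. On the first and last rows of the table, $D=0$ while $z_\tau$ equals $0$ and $1$, respectively. Both rows have tilted mass bounded below, so the minimizing coefficients satisfy $|\beta_0|+|\beta_0+\beta_1|\lesssim e$. Hence $\mathbb E^*D^2\lesssim e^2$.

The tilted density is bounded below wherever $D\neq0$, so $\|D\|\lesssim e$. The second derivative in (5) is therefore at most $-C^{-1}\sqrt\eta\,\|S_1-S_0\|^2$.

By (5), $V_\lambda$ is concave and Lipschitz, so it attains its maximum on the weakly compact set $\mathcal S$. Take $S_0$ to be a maximizer. The first derivative at $\tau=0$ is then nonpositive. Integrating twice gives the stated inequality, and with it uniqueness.

*Proof of Claim 3.* Put $\delta=\|\lambda-\lambda'\|$ and fix $z=z_S$. For $t,t'\le\bar\theta$, the tilted densities $\lambda_t=\lambda e^{-tz}/\int\lambda e^{-tz}$ satisfy

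$$
\|\lambda_t-\lambda'_{t'}\|\lesssim\delta+|t-t'|. \tag{6}
$$

In particular, the tilted variances under $\lambda$ and $\lambda'$ at a common $t$ differ by $O(\delta)$. Let $\theta,\theta'$ be the two dual maximizers. Subtracting their defining equations gives

$$
|\theta^2-\theta'^2|\lesssim\Big|\int_\theta^{\theta'}t\,\mathrm{Var}_{\lambda_t}(z)\,dt\Big|\lesssim\theta'^2\delta .
$$

Thus $|\theta-\theta'|\lesssim\delta$, and by (6) the two worst-case densities differ by $O(\delta)$. The first formula in (5) now shows that $V_\lambda-V_{\lambda'}$ is $O(\delta)$-Lipschitz on $\mathcal S$.

Let $\Delta=V_\lambda(S_\lambda)-V_\lambda(S_{\lambda'})$. The optimality of $S_{\lambda'}$ and Claim 2 give

$$
\Delta\le(V_\lambda-V_{\lambda'})(S_\lambda)-(V_\lambda-V_{\lambda'})(S_{\lambda'})
\lesssim\delta\,\|S_\lambda-S_{\lambda'}\|\lesssim\delta\,\big(\Delta/\sqrt\eta\big)^{1/2}.
$$

Solving for $\Delta$ proves the claim. ∎

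### A.2 Proofs of results in the main paper

#### Proof of Lemma 1

Condition on $X=x$ and put $\bar Y=\int Y(a)\mu(da|x)$. Fix $z$, and let the event $E=\{\bar Y>z\}$ have probability $p$. For every $a$, we have $\mathbb E[Y(a)\mathbf 1_E]\le\int_{1-p}^1q(u|a,x)\,du$. Integrating in $a$ gives

$$
\mathbb E(\bar Y-z)_+\le\int_{1-p}^1\big(Z_\mu(u,x)-z\big)du\le\mathbb E\big(Z_\mu(U,x)-z\big)_+ .
$$

The variables $\bar Y$ and $Z_\mu(U,x)$ have the same mean, and on $[0,1]$,

$$
e^{-\theta y}=1-\theta y+\int_0^1\theta^2e^{-\theta z}(y-z)_+\,dz .
$$

Hence $\mathbb Ee^{-\theta\bar Y}\le\mathbb Ee^{-\theta Z_\mu}$. Averaging over $X$ and applying (1) gives $Q_{\mathrm{DRO}}(\mu)\ge\underline Q(\mu)$.

For deterministic policies the two payoffs have the same law. The model $Y(a)=q(U|a,X)$ reproduces the observed distribution and has $\bar Y=Z_\mu$ for every $\mu$. Finally, $Z_{\pi_h}$ is the conditional mean of $q(U|\pi(X)+hT,X)$ given $(U,X)$, so the last assertion follows from Jensen's inequality and (1). ∎

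#### Proof of Theorem 1

Write $\varphi(y)=e^{-\theta y}$, $Y_h=q(U|\pi(X)+hT,X)$ and $Z_h=\mathbb E[Y_h|U,X]=Z_{\pi_h}$. For $\psi\in C^1[0,1]$, integration by parts gives

$$
\mathbb E[\psi(Y)|a,x]=\psi(1)-\int_0^1\psi'(y)F(y|a,x)\,dy. \tag{7}
$$

Taking $\psi=\varphi$ and using Assumption 2, we obtain

$$
\mathbb E\varphi(Y_h)=W_\pi+B_\pi h^2+O(h^3). \tag{8}
$$

Let $D_h(x)=\mathbb E[\varphi(Y_h)-\varphi(Z_h)|X=x]\ge0$. Evaluate the dual objective for $Z_h$ at $\theta$ and use $-\log t\ge1-t$. This gives

$$
\underline Q(\pi_h)-Q_{\mathrm{DRO}}(\pi)\ge\frac{\mathbb ED_h(X)-B_\pi h^2+O(h^3)}{\theta W_\pi}.
$$

By Fatou's lemma, (3) follows once we show that, for each $x$,

$$
\liminf_{h\to0}\frac{2D_h(x)}{h^2}\ge\kappa_2\int_0^1\varphi''\frac{J^2}f\,dy. \tag{9}
$$

*Step 1: Test functions.* Condition on $X=x$ and write $F=F(\cdot|\pi(x),x)$. We may assume that the left side of (9) is finite, and we pass to a sequence that attains it. Put $R_h=Y_h-Z_h$. Since $\mathbb E[R_h|U]=0$, Taylor's formula gives

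$$
2D_h=\mathbb E[c_hR_h^2],\qquad c_h=2\int_0^1(1-t)\varphi''(Z_h+tR_h)\,dt .
$$

Here $c_h\ge\theta^2e^{-\theta}$ and $|c_h-\varphi''(Y_h)|\le\theta^3|R_h|$. In particular, $\mathbb ER_h^2=O(h^2)$.

Let $\chi\in C^1[0,1]$ have primitive $\psi$. By (7), $\mathbb E[T\psi(Y_h)]=-h\kappa_2\int\chi J\,dy+O(h^2)$. Also $\mathbb E[T\psi(Z_h)]=0$, because $Z_h$ is independent of $T$. Since $\psi(Y_h)-\psi(Z_h)=\chi(Y_h)R_h+O(R_h^2)$, it follows that

$$
\mathbb E[T\chi(Y_h)R_h]=-h\kappa_2\int\chi J\,dy+O(h^2).
$$

Now take expectations in the inequality

$$
c_h(R_h/h)^2\ge-2T\chi(Y_h)R_h/h-T^2\chi(Y_h)^2/c_h .
$$

Given $T$, the law of $Y_h$ converges weakly to $F$, and $R_h\to0$ in $L^2$. Therefore

$$
\lim\frac{2D_h}{h^2}\ge\kappa_2\Big\{2\int\chi J\,dy-\int\frac{\chi^2}{\varphi''}\,dF\Big\}. \tag{10}
$$

*Step 2: Choosing the test function.* The space $C^1[0,1]$ is dense in $L^2(dy+dF)$, so (10) extends to bounded Borel functions $\chi$. Take $\chi=\varphi''J/(f+\varepsilon)$, except on a Lebesgue-null set carrying the singular part of $F$, where we set $\chi=0$. The expression in braces is then at least $\int\varphi''J^2/(f+\varepsilon)\,dy$. Letting $\varepsilon\downarrow0$ proves (9).

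*Step 3: Equality under (P).* The law of $(U,X)$ tilted by $\varphi(Y_0)/W_\pi$ has divergence $\eta$ and is the worst case for $Y_0$. Hence

$$
\underline Q(\pi_h)-Q_{\mathrm{DRO}}(\pi)\le W_\pi^{-1}\mathbb E[\varphi(Y_0)(Z_h-Y_0)]=W_\pi^{-1}\mathbb E[\varphi(Y_0)(Y_h-Y_0)].
$$

Under (P), the implicit function theorem gives $|Y_h-Y_0|\le Lh/c$ and $(Y_h-Y_0)/h\to-TJ(Y_0,X)/f(Y_0,X)$. Expand $\varphi(Y_h)$ around $Y_0$, and apply (8) and dominated convergence:

$$
B_\pi h^2=-\theta\,\mathbb E[\varphi(Y_0)(Y_h-Y_0)]+\tfrac12\theta^2\kappa_2I_\pi h^2+o(h^2).
$$

Substituting this into the previous display gives the matching upper bound. ∎

#### Proof of Theorem 2

Let $H(\theta)=\sup_\mu\{-\theta^{-1}\log\mathbb Ee^{-\theta Z_\mu}\}$. Define $H^{\det}$ by restricting the supremum to deterministic policies, and $H_0$ by using only $a_0$. All three functions are nonincreasing by Lyapunov's inequality. Subtracting $\eta/\theta$ and taking the supremum over $\theta$ gives $V$, $V^{\det}$ and $Q_{\mathrm{DRO}}(a_0)$, respectively. Put $\bar m=\mathbb E\,m(a_0(X),X)$.

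Fix $x$ and suppress it from the notation. All $O(\cdot)$ terms below are uniform in $x$ and $\mu$. In this proof, $A,A'$ denote independent draws from $\mu$, and $q_a=q(\cdot|a)$. Since $\theta^2e^{-\theta}\le(e^{-\theta y})''\le\theta^2$, Taylor's formula around $Z_\mu(u)$ gives

$$
\int_0^1e^{-\theta Z_\mu}du=\mathbb Eg_\theta(A)-\frac{\vartheta\,\theta^2}4\,\mathbb E\|q_A-q_{A'}\|^2
\quad\text{for some }\vartheta\in[e^{-\theta},1]. \tag{11}
$$

**Part (a).** By (7), $\partial_a^2g_\theta=-\theta\,\partial_a^2m+O(\theta^2)\ge c\theta/2$ for small $\theta$. Under (P), $\|q_a-q_{a'}\|\le L|a-a'|/c$. So (11) gives

$$
\int_0^1e^{-\theta Z_\mu}du\ge g_\theta(\mathbb EA)+\Big(\frac{c\theta}4-\frac{L^2\theta^2}{2c^2}\Big)\mathrm{Var}(A).
$$

For $\theta$ up to some $\theta_0>0$, replacing a policy by its mean dose therefore does no harm. Thus $H=H^{\det}$ on $(0,\theta_0]$.

Under (P), the outcome of every deterministic policy has variance at least $c/12$. Hence $\mathbb Ee^{-\theta_0Y(\pi(X))}\ge e^{-\theta_0\bar m}+c\theta_0^2e^{-\theta_0}/24$, which gives $H(\theta_0)<\bar m$. On the other hand, $V^{\det}(\eta)\to\bar m$ as $\eta\to0$. For small $\eta$, the values $\theta>\theta_0$ therefore contribute to neither supremum, and $V=V^{\det}$.

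**Part (b).** *Step 1: Expansion.* Write $\xi=a-a_0$ and $\xi'=a'-a_0$. By (7),

$$
g_\theta(a)-g_\theta(a_0)=\theta\{m(a_0)-m(a)\}+\tfrac12\theta^2\Xi\xi+O(\theta^2\xi^2+\theta^3|\xi|). \tag{12}
$$

Under (D), $q_a(u)=y_0+\sum_j(y_j-y_{j-1})\mathbf 1\{u>F(y_{j-1}|a)\}$. If $|\xi|,|\xi'|<c/(2L)$, the intervals between $F(y_{j-1}|a)$ and $F(y_{j-1}|a')$ are disjoint for different $j$. In that case

$$
\|q_a-q_{a'}\|^2=\sum_j(y_j-y_{j-1})^2\big|F(y_{j-1}|a)-F(y_{j-1}|a')\big|,
$$

and hence

$$
\|q_a-q_{a'}\|^2=\Gamma|\xi-\xi'|+O(\xi^2+\xi'^2). \tag{13}
$$

In the remaining case $\xi^2+\xi'^2$ is bounded below, so (13) holds there as well.

Put $\zeta=(A-a_0)/\theta$ and $\zeta'=(A'-a_0)/\theta$. Combining (11)–(13) gives

$$
\begin{aligned}
\mathcal E_\theta(\mu,x)&:=\theta^{-3}\Big\{\int_0^1e^{-\theta Z_\mu}du-g_\theta(a_0)\Big\}\\
&=\mathbb E\frac{m(a_0)-m(a_0+\theta\zeta)}{\theta^2}+\frac\Xi2\mathbb E\zeta-\frac\Gamma4\mathbb E|\zeta-\zeta'|+O\big(\theta(1+\mathbb E\zeta^2)\big).
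\end{aligned}\tag{14}
$$

*Step 2: Passing to the limit.* The first integrand in (14) is at least $c\zeta^2/2$, and it converges locally uniformly to $k\zeta^2/2$. For small $\theta$, it follows that $\mathcal E_\theta\ge\frac c4\mathbb E\zeta^2-C$.

Consider a sequence of policies with $\theta\to0$ along which $\mathcal E_\theta(\mu,x)$ is bounded above. The second moments of $\zeta$ are then bounded. Along a subsequence, the law of $\zeta$ converges to some $\nu$ in the 1-Wasserstein distance. The second and third terms of (14) converge, and Fatou's lemma applies to the first. By Proposition 3,

$$
\liminf\mathcal E_\theta(\mu,x)\ge\mathcal E(\nu)\ge-G(x),\qquad G:=\frac{\Xi^2}{8k}+\frac{\Gamma^2}{24k}, \tag{15}
$$

where the last inequality is strict unless $\nu=\nu_x$.

The choice $\zeta\sim\nu_x$ is feasible for small $\theta$ and gives $\mathcal E_\theta\to-G$ uniformly in $x$. Applying Fatou's lemma over $X$, we conclude that $\inf_\mu\mathbb E\,\mathcal E_\theta(\mu,X)\to-\mathbb EG$. The same argument applies to point masses. Consequently,

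$$
H(\theta)=H_0(\theta)+\theta^2\,\mathbb EG+o(\theta^2),\qquad
H^{\det}(\theta)=H_0(\theta)+\theta^2\,\mathbb E\frac{\Xi^2}{8k}+o(\theta^2).
$$

The cumulant expansion gives $H_0(\theta)=\bar m-\sigma^2\theta/2+\beta_0\theta^2+O(\theta^3)$ for some $\beta_0$, and $\sigma>0$ under (D). Applying Proposition 2 to $H$, $H^{\det}$ and $H_0$ proves both expansions. Evaluating the dual objective of the box policy at $\theta_\eta$ shows that its certified value is $V(\eta)-o(\eta)$.

*Step 3: Uniqueness.* Suppose that $\underline Q(\mu_\eta)=V(\eta)-o(\eta)$. Choose $\theta$ that attains the dual supremum for $\mu_\eta$ within $o(\eta)$. Proposition 2 gives $\theta/\theta_\eta\to1$. Moreover, $\mu_\eta$ attains $H(\theta)$ within $o(\theta^2)$, so $\mathbb E[\mathcal E_\theta(\mu_\eta,X)+G(X)]\to0$.

The integrand is uniformly bounded below, and its lower limit is nonnegative by (15). It therefore tends to zero in $L^1$. Every subsequence has a further subsequence along which it tends to zero almost surely. Along that subsequence, (15) forces the law of $\zeta$ to converge to $\nu_x$ for almost every $x$. This proves the convergence in probability. ∎

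#### Proof of Proposition 1

Existence, uniqueness and $\theta\asymp\sqrt\eta$ follow from Proposition 4. The pair $(S_\lambda,\theta)$ maximizes the dual objective jointly, so $S_\lambda$ minimizes $\mathbb Ee^{-\theta z_S}$ at this $\theta$. By the table, it minimizes

$$
\iint\Big\{\partial_ap_0\,e^{\theta vS}+\partial_ap_1\,e^{-\theta(1-v)S}\Big\}\,da\,dx .
$$

The integrand is strictly convex in $S$ and is stationary where $e^{\theta S}=r$. Its minimizer over $[0,1]$ is thus the right side of (4). When $r$ is nonincreasing in $a$, this function belongs to $\mathcal S$ and so equals $S_\lambda$. ∎

#### Proof of Theorem 3

**Upper bound.** The function $P_b(w,\cdot)$ is supported on the cube containing $w$ and reproduces polynomials of degree $\lfloor s\rfloor$. By scaling, $|\partial_a^jP_b|\lesssim b^{-(d+1+j)}$ for $j=0,1$. Also $\mathbb E\hat p_y(w)=\int P_b(w,w')p_y(w')\,dw'$. Subtracting the Taylor polynomial of $p_y$ at $w$ shows that $\partial_a^j\hat p_y(w)$ has bias $O(b^{s-j})$. Its variance is at most

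$$
\frac L{\epsilon N}\int\big(\partial_a^jP_b(w,w')\big)^2dw'\lesssim\frac1{Nb^{d+1+2j}}\lesssim b^{2(s-j)} .
$$

These bounds hold for every $w$, including the faces $a=0$ and $a=1$. Projection onto $\Lambda$ does not increase the distance to $\lambda$, so $\mathbb E\|\hat\lambda-\lambda\|^2\lesssim b^{2s-2}$. Claim 3 of Proposition 4 gives $\mathbb ER(\hat\mu)\lesssim\eta^{-1/2}b^{2s-2}$.

**Lower bound for $\eta>0$.** The assumed range of $\eta$ implies $b^{s-2}\le\sqrt\eta$. Let $\psi_1\ge0$ be smooth and compactly supported in $(0,1)$, with maximum $1$. Let $\psi$ be its $(d+1)$-fold tensor product.

*Step 1: Construction.* Let $w_1,\dots,w_M$ be the lower corners of the cubes contained in $\{a\le1/2\}$, so that $M\asymp b^{-(d+1)}$. Take $X$ uniform. For $\omega\in\{0,1\}^M$ and $w=(a,x)$, set

$$
p_0=\frac18+\frac{1-v}8a,\qquad
p_1^\omega=\frac18+\frac v8\Big\{a+\kappa\sqrt\eta\Big(2a-\frac{a^2}2\Big)+\gamma b^s\sum_i\omega_i\psi\Big(\frac{w-w_i}b\Big)\Big\}.
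$$

We first choose a small constant $\kappa$, and then a constant $\gamma$ that is small relative to $\kappa$. These models belong to $\mathcal M$, and all their outcome probabilities are at least $1/8$. Their benefit-to-risk ratios are

$$
r_\omega=1+\kappa\sqrt\eta\,(2-a)+\gamma b^{s-1}\sum_i\omega_i(\partial_a\psi)\Big(\frac{w-w_i}b\Big).
$$

Because $b^{s-2}\le\sqrt\eta$, each $r_\omega$ is decreasing in $a$, and $\frac12\kappa\sqrt\eta\le r_\omega-1\le3\kappa\sqrt\eta$.

Put $\ell_\omega=\log r_\omega$. The constants in Claim 1 of Proposition 4 do not depend on $\kappa$. For small $\kappa$, the optimal dual variable therefore satisfies $0<\ell_\omega<\theta_\omega$ everywhere. By Proposition 1, the optimal policy is $S_\omega=\ell_\omega/\theta_\omega$.

*Step 2: Separation.* On $\{a>1/2\}$, the functions $\ell_\omega$ and $\ell_{\omega'}$ agree, and this region carries a fixed fraction of $\|\ell_{\omega'}\|$. Hence

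$$
|\theta_\omega^{-1}-\theta_{\omega'}^{-1}|\,\|\ell_{\omega'}\|\lesssim\|S_\omega-S_{\omega'}\| .
$$

The triangle inequality then gives $\theta_\omega^{-1}\|\ell_\omega-\ell_{\omega'}\|\lesssim\|S_\omega-S_{\omega'}\|$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides at least $2^{M/8}$ words at pairwise Hamming distance at least $M/8$. For any two of them, $\|\ell_\omega-\ell_{\omega'}\|\gtrsim\|r_\omega-r_{\omega'}\|\gtrsim\gamma b^{s-1}$. Therefore

$$
\|S_\omega-S_{\omega'}\|^2\gtrsim\gamma^2\eta^{-1}b^{2s-2}.
$$

*Step 3: Information.* The outcome probabilities of any two models differ by $O(\gamma b^s)$. Bounding KL by the $\chi^2$ divergence, the divergence between their sample laws is $O(\gamma^2Nb^{2s})=O(\gamma^2M)$. By Fano's inequality, every test among the selected words has average error probability at least

$$
1-\frac{C\gamma^2M+\log2}{(M/8)\log2}\ge\frac12
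$$

for small $\gamma$ and large $N$. Every learner $\tilde S$ thus has $\mathbb E\|\tilde S-S_\omega\|^2\gtrsim\eta^{-1}b^{2s-2}$ for some $\omega$. Claim 2 of Proposition 4 yields $\mathcal R_N(\eta)\gtrsim\eta^{-1/2}b^{2s-2}$.

**Lower bound for $\eta=0$.** Keep $X$ and $p_0$ as above. Over each of the $b^{-d}$ covariate cubes, select the two dose cells in which $(A,X)$ is least likely to fall. Their total probability is at most $2b^{d+1}$. A bit $\omega_i$ chooses one of the two cells over covariate cube $i$. Denote the lower corner of the chosen cell by $w_{i,\omega_i}$, and set

$$
p_1^\omega=\frac18+\frac v8\Big\{a+\gamma b^s\sum_i\psi\Big(\frac{w-w_{i,\omega_i}}b\Big)\Big\}.
$$

These models belong to $\mathcal M$. The mean response $v-vp_0+(1-v)p_1^\omega$ equals a constant plus $\frac{v(1-v)}8\gamma b^s\sum_i\psi((w-w_{i,\omega_i})/b)$.

The two candidate bumps over a covariate cube have disjoint dose supports. For any policy, the regrets contributed by that cube under the two values of $\omega_i$ therefore sum to at least $C^{-1}\gamma b^{s+d}$.

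Changing one bit changes the sample law by KL divergence $O(\gamma^2Nb^{2s+d+1})=O(\gamma^2)$. For small $\gamma$, Pinsker's inequality bounds the total variation distance by $1/2$. Under a uniform prior on $\omega$, each cube then contributes expected regret $\gtrsim b^{s+d}$. Summing over the cubes gives $\mathcal R_N(0)\gtrsim b^s$. ∎

#### Proof of Corollary 4

A deterministic policy has a $\{0,1\}$-valued survival function. Claim 2 of Proposition 4 therefore gives

$$
V(\eta)-V^{\det}(\eta)\gtrsim\sqrt\eta\iint\min(S_\lambda,1-S_\lambda)^2\,da\,dx .
$$

By Lemma 1, $Q_{\mathrm{DRO}}(\hat\mu)\ge V(\eta)-R(\hat\mu)$. Taking expectations and applying Theorem 3 completes the proof. ∎
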